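# Pure Differential Privacy for Distributed Minimax Learning: The Optimal Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust, fair and adversarial learning lead to minimax problems, often on data held by parties who trust neither each other nor a server. This paper determines, up to logarithmic factors, how accurately a stochastic convex–concave problem can be solved when the entire communication must be $\varepsilon$-differentially private with $\delta=0$. For $P$ nodes with $n$ records each, $d$ variables and $\varepsilon\le1$, the optimal normalized duality gap is the smaller of $1$ and
$$\alpha=\frac1{\sqrt{Pn}}+\frac{\sqrt{d\,\min\{d,\lceil n\varepsilon\rceil\}}}{n\varepsilon\sqrt P}.$$
The losses may be nonsmooth, and each node may have its own data distribution. The algorithm gives every record a dual variable, penalizes its movement on all dyadic time scales, and drives the model with a perturbed copy of the accumulated dual variable. It uses $O(\alpha^{-1}\log\alpha^{-1})$ rounds. The lower bound holds for all interactive protocols.

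## I. Introduction

*Minimax learning* trains a model against an opponent who may reweight groups, perturb inputs or enforce constraints. When the records belong to several institutions and no server is trusted, every message exchanged during training is a potential leak. *Pure differential privacy* [2] of the whole transcript bounds this leak with no probability of failure.

The difficulty is that pure privacy losses add up over rounds. Take a method with optimization error $1/T$ after $T$ rounds, and give each round the budget $\varepsilon/T$. The usual analysis yields an error of order $1/T+\sqrt T\,d/(n\varepsilon\sqrt P)$. With two nodes and target error $g$, privacy then costs $d/(\varepsilon g^{3/2})$ records, whereas for releasing a single mean it costs $d/(\varepsilon g)$. A trusted curator can avoid the loss by hiding the iterates, and approximate privacy can avoid it by advanced composition. Neither remedy is available here. To our knowledge, it was open whether the loss is necessary for nonsmooth convex–concave problems, even with two nodes.

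We show that it is not. Our method shares its distributed setting and its use of dual variables with the *dual variable perturbation* of Zhang and Zhu [1], designed to protect single iterations of the alternating direction method of multipliers (ADMM) in smooth risk minimization. They add noise to a copy $\mu$ of the dual variable $\lambda$, use the copy in one primal update, and discard it. They also add a quadratic penalty when privacy requires it. Our protocol has analogous features on every time scale at once. Each perturbation is withdrawn after a dyadic period, and a penalty ties the iterate at the start of that period to the iterate at its end.

The contributions are the following.

(i) We give a dual update with logarithmic regret whose squared movement, summed over all dyadic scales, is $O(\log^2T)$. This holds for every record and every sequence of models.

(ii) We build from it a protocol with a purely private transcript and expected population duality gap $O(\alpha\log^5(2/\alpha))$. Convex minimization is a special case, and the result extends to monotone variational inequalities.

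(iii) We prove that every private protocol has gap $\Omega(\min\{1,\alpha\})$, however many rounds it uses.

### A. Related Work

The trust model is that of Lowy and Razaviyayn [3]. They, and then Gao, Lowy, Zhou and Wright [4] for heterogeneous data, found the optimal rates for convex *minimization* under *approximate* privacy. With a trusted curator, Bassily, Guzmán and Menart [5] obtained the optimal strong duality gap under approximate privacy; see also [6]. The central pure-privacy rate $d/(n\varepsilon)$ for empirical minimization is due to Bassily, Smith and Thakurta [7].

Several distributed minimization methods have purely private transcripts. They use growing private ADMM penalties [8] or geometrically decaying schedules [9], [10]. They do not give minimax rates for the present problem.

Several of our tools are borrowed. Dyadic release comes from continual counting [11], [12], and was applied to gradient differences of smooth losses in [13]. Accounting along each record's own trajectory appears in [14]. The primal step is optimistic in the sense of [15]. The outer loop is the recursive regularization of [16], adapted to saddle points in [5]. The noise mechanisms are those of [17] and, in a variant, [18]. The lower bound combines fingerprinting [19] with information arguments from local privacy [20], [21]. The new ingredients are the dual update in (i) and the matching of penalties to the lifetimes of the perturbations.

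### B. Organization of the Paper

Section II defines the problem. Section III gives the algorithms and their privacy guarantee. Section IV bounds the duality gap. Section V states the lower bound and the resulting tradeoff, and Section VI concludes. The main proofs are in the appendices.

## II. Problem Statement

There are $P$ nodes, each holding $n$ records. The model is $z=(z^{(1)},z^{(2)})\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $d=d_1+d_2$. A record $\xi$ has loss $f(z;\xi)$. All norms are Euclidean.

**Assumption 1.** The loss is convex in $z^{(1)}$ and concave in $z^{(2)}$ on $\mathbb R^d$. Every element of $A_\xi(z):=\partial_1f(z;\xi)\times\partial_2(-f)(z;\xi)$ has norm at most $L$.

**Assumption 2.** The feasible set $Z=Z_1\times Z_2$ is convex and compact, with diameter at most $R$.

**Assumption 3.** The records are independent. Those of node $p$ have an arbitrary law $\mathcal D_p$, under which $f(z;\cdot)$ is integrable for every $z$.

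### A. Distributed Minimax Learning

Let $F(z)=\frac1P\sum_p\mathbb E_{\xi\sim\mathcal D_p}f(z;\xi)$, and define $A_F$ as in Assumption 1. The goal is a point $z\in Z$ with small expected *duality gap*
$$\operatorname{Gap}(z)=\max_{v\in Z}\big[F(z^{(1)},v^{(2)})-F(v^{(1)},z^{(2)})\big].$$
The expectation is taken outside the maximum, so this is the strong gap of [5]. For $d_2=0$ it is the excess risk. The gap is $2L$-Lipschitz, and the subgradient inequalities give
$$\operatorname{Gap}(z)\le\max_{v\in Z}\langle a,z-v\rangle\qquad\text{for all }a\in A_F(z).\tag{1}$$

We use two standard facts.

- **(F1)** $A_\xi$ and $A_F$ are maximal monotone [22]. In particular, for $c>0$ and $v\in\mathbb R^d$, exactly one pair $(u,y)$ satisfies $y\in A_\xi(u)$ and $u+cy=v$ [23]. Finding it is a *proximal step*.
- **(F2)** Every $a\in A_F(z)$ equals $\frac1P\sum_p\mathbb E_{\mathcal D_p}a(\xi)$ for a measurable selection $a(\xi)\in A_\xi(z)$. This is the interchange of subdifferential and expectation [24], applied to each block.

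### B. Privacy Concerns

A protocol is a finite sequence of broadcast messages. Each message is a function of earlier messages, public randomness, and the sender's own records and independent coins. The *transcript* $\Pi$ consists of all messages and public randomness, and it determines the output. The adversary sees all of $\Pi$, so on a connected network any node may relay a broadcast.

**Definition 1.** A protocol is *$\varepsilon$-private* if $\Pr[\Pi\in S]\le e^\varepsilon\Pr[\Pi'\in S]$ for every measurable $S$, whenever $\Pi$ and $\Pi'$ come from inputs that differ in one record.

Throughout, $0<\varepsilon\le1$ and
$$\psi=\frac{\sqrt{d\min\{d,\lceil n\varepsilon\rceil\}}}{n\varepsilon\sqrt P},\qquad \alpha=\frac1{\sqrt{Pn}}+\psi.$$
By (1), every point has gap at most $LR$. For the upper bound we therefore assume $\alpha\le1/2$.

## III. Preserving Privacy over the Whole Transcript

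Let $J=\lceil\log_2(1/\alpha)\rceil$, $T=2^J$ and $H=J+1$, so that $1\le\alpha T\le2$. The protocol has $H$ stages of $T$ rounds. A stage uses $n_0$ records per node and the budget $\varepsilon_0$:

- If $n\ge H$, the stages use disjoint records, with $n_0=\lfloor n/H\rfloor$ and $\varepsilon_0=\varepsilon$.
- If $n<H$, every stage uses all records, with $n_0=n$ and $\varepsilon_0=\varepsilon/H$.

In both cases $n\varepsilon/(2H)\le n_0\varepsilon_0\le n\varepsilon$.

For $1\le t\le T$, let $\ell(t)$ be the largest power of two dividing $t$, and put
$$t^-=t-\ell(t),\qquad \mathcal N_t=\{t-2^j:1\le 2^j\le\ell(t)\},\qquad \mathcal C(t)=\{t,t^-,(t^-)^-,\dots\}\setminus\{0\}.$$
The pairs $(s,t)$ with $s\in\mathcal N_t$ form a set $\mathcal E$ of edges between rounds. It is the edge-disjoint union of the $H$ paths $0,2^j,2\cdot2^j,\dots,T$, for $0\le j\le J$. The intervals $[r^-,r)$ with $r\in\mathcal C(t)$ partition $[0,t)$. Moreover, $r\in\mathcal C(t)$ exactly when $r\le t<r+\ell(r)$.

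### A. Dual Variables with Bounded Movement

A stage has a scale $D\in[R/T,R]$. Each record $\xi$ keeps a secret dual variable $y_t$ and a secret penalty $\gamma_t$, starting from $y_0=0$ and $\gamma_1=D/L$. Given the public model $x_t$, it solves
$$y_t\in A_\xi(u_t),\qquad u_t=x_t-\gamma_t\sum_{s\in\mathcal N_t}(y_t-y_s),\tag{2}$$
and then sets
$$v_t=\sum_{s\in\mathcal N_t}\|y_t-y_s\|^2,\qquad \gamma_{t+1}=\gamma_t\exp\Big(\frac{v_t}{16L^2H}\Big).\tag{3}$$
By (F1), (2) is one proximal step. For odd $t$ it is the ADMM update of a local copy $u_t$ and its multiplier. In general it also anchors the multiplier to earlier rounds. Rule (3) slows down a record that has already moved a lot.

**Theorem 1.** *For every record $\xi$, all $x_1,\dots,x_T,w\in Z$ and every $a\in A_\xi(w)$,*
$$\sum_{t=1}^T\langle y_t-a,x_t-w\rangle\ge-2LHD,\tag{4}$$
$$\sum_{(s,t)\in\mathcal E}\|y_t-y_s\|^2\le25L^2H^2.\tag{5}$$

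**Proof: See Appendix A.**

### B. Dual Variable Perturbation

Each record forms block averages and their differences:
$$m_0=0,\qquad m_t=\frac1{\ell(t)}\sum_{t^-\le s<t}y_s,\qquad \Delta_t=m_t-m_{t^-}.$$
These depend only on $y_0,\dots,y_{t-1}$, and $\|\Delta_t\|\le2L$.

A node releases the mean of its vectors $\Delta^1,\dots,\Delta^{n_0}$ through a mechanism $\mathcal M_s$ with scale $s>0$. Let $B=\lceil2L/s\rceil$ and $M=2Bs$.

- If $B\ge d$, it outputs the mean plus noise with density proportional to $e^{-\|\cdot\|/s}$.
- If $B<d$, it outputs $\sqrt{\pi/2}\,M$ times the average of $B$ independent draws from the density
$$\varphi(g)\Big(1+\frac1{n_0M}\sum_{i}\|\Delta^i\|\operatorname{sign}\langle\Delta^i,g\rangle\Big),\tag{6}$$
where $\varphi$ is the standard Gaussian density on $\mathbb R^d$. One draw needs a random record, a Gaussian vector and a biased sign.

The noise scales and the primal penalty are
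$$s_t=\frac{90LH^2}{n_0\varepsilon_0}\sqrt{\frac T{\ell(t)}},\qquad \eta=\frac{2400LH^3}{D}.$$

> **Algorithm 1: Dyadic Dual Variable Perturbation**
>
> **Input:** $x_0\in Z$, a scale $D$, a public convex quadratic $\Psi$, and $n_0$ records per node. Set $\hat m_0=\mu_0=0$.
>
> **For** $t=1,\dots,T$:
> 1. Each node broadcasts $\mathcal M_{s_t}$ applied to its records' $\Delta_t$. Let $\hat\Delta_t$ be the average of the $P$ messages.
> 2. Everyone computes $\hat m_t=\hat m_{t^-}+\hat\Delta_t$ and $\mu_t=\hat m_t+\sum_{r\in\mathcal C(t)}\ell(r)\hat m_r$.
> 3. Everyone computes
> $$x_t=\arg\min_{x\in Z}\Big\{\langle\mu_t-\mu_{t-1},x\rangle+\Psi(x)+\frac\eta2\sum_{s\in\mathcal N_t}\|x-x_s\|^2\Big\}.$$
> 4. Each record applies (2) and (3).
>
> **Output:** $\frac1T\sum_{t=1}^Tx_t$.

A bar will denote the average over the $Pn_0$ records of the stage. The vector $\mu_t$ is a perturbed copy of the accumulated dual variable
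$$\lambda_t:=\sum_{s=0}^t\bar y_s=\bar y_t+\sum_{r\in\mathcal C(t)}\ell(r)\bar m_r.\tag{7}$$

> **Algorithm 2: The Full Protocol**
>
> Fix $z_0\in Z$. Let $\Psi_0=0$ and $\rho=30000LH^4\alpha$.
>
> **For** $k=1,\dots,H$: set $D_k=2^{1-k}R$ and $\Psi_k(x)=\Psi_{k-1}(x)+\frac{\rho}{2D_k}\|x-z_{k-1}\|^2$. Let $z_k$ be the output of Algorithm 1 on $(z_{k-1},D_k,\Psi_k)$.
>
> **Output:** $z_H$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 is $\varepsilon$-private. A node's records keep this guarantee even if the other nodes send arbitrary messages.*

**Proof: See Appendix B.**

## IV. Performance Analysis

Let $\Psi$ be a quadratic with Hessian $\Lambda I$, where $\Lambda>0$. It splits as $\Psi^{(1)}(z^{(1)})+\Psi^{(2)}(z^{(2)})$. Its *regularized solution* is the unique saddle point $w$ of $F+\Psi^{(1)}-\Psi^{(2)}$ on $Z$. For some $a\in A_F(w)$,
$$\langle a+\nabla\Psi(w),x-w\rangle\ge0\qquad\text{for all }x\in Z.\tag{8}$$
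A stage that starts within distance $D$ of $w$ ends within $D/2$ in root mean square.

**Theorem 3.** *Let Assumptions 1–3 hold. Fix $x_0\in Z$, $D\in[R/T,R]$ and $\Psi$ with $\Lambda\ge\rho/D$, independently of the records of the stage. Then the output $z$ of Algorithm 1 satisfies*
$$\mathbb E\|z-w\|^2\le\tfrac1{12}\|x_0-w\|^2+\tfrac16D^2.$$
*The same bound holds for fixed records if $F$ is replaced by their empirical loss.*

**Proof: See Appendix C.**

Chaining the stages gives the main upper bound.

**Theorem 4.** *Under Assumptions 1–3, there is a universal constant $C$ such that*
$$\mathbb E\operatorname{Gap}(z_H)\le C\,LR\,\alpha\ln^5(2/\alpha).$$
*The protocol has at most $2H/\alpha$ rounds. In each round a node sends one vector in $\mathbb R^d$ and takes one proximal step per record in use.*

**Proof: See Appendix D.**

**Corollary 4.1.** *There is a universal constant $\beta$ such that, for $0<g\le1/2$, the expected gap is at most $gLR$ whenever*
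$$n\ge\beta\max\Big\{\frac{\ln^{10}(2/g)}{Pg^2},\ \frac{d\ln^5(2/g)}{\varepsilon g\sqrt P}\Big\}.$$

*Proof.* Since $\psi\le d/(n\varepsilon\sqrt P)$, the condition gives $\alpha\le2\beta^{-1/2}g/\ln^5(2/g)$ for $\beta\ge1$. The function $\alpha\ln^5(e^5/\alpha)$ increases on $(0,1]$, so Theorem 4 gives the claim for large $\beta$. ∎

**Corollary 4.2.** *Let $n\ge H$. Replace Assumption 1 by the condition that each $A_\xi:\mathbb R^d\to\mathbb R^d$ is continuous, monotone, bounded by $L$ and measurable in $\xi$. Put $A_F=\frac1P\sum_p\mathbb E_{\mathcal D_p}A_\xi$. Then Theorems 2 and 4 hold with the gap $\max_{v\in Z}\langle A_F(v),z-v\rangle$.*

*Proof.* Continuous monotone maps on $\mathbb R^d$ are maximal, and (F2) holds by definition. The continuous, strongly monotone inequality (8) has a unique solution on $Z$. The new gap is $L$-Lipschitz and satisfies (1) by monotonicity. For $n\ge H$, the proofs use no other property of the losses. ∎

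## V. The Privacy–Accuracy Tradeoff

**Theorem 5.** *There is a universal $c>0$ with the following property. For all $d,n,P$ and $\varepsilon\le1$, there are a linear loss and a set $Z$ satisfying Assumptions 1 and 2 such that every $\varepsilon$-private protocol has*
$$\mathbb E\operatorname{Gap}\ge c\,LR\min\{1,\alpha\}$$
*for some $\mathcal D_1,\dots,\mathcal D_P$.*

**Proof: See Appendix E.**

Theorems 4 and 5 determine the minimax gap up to a factor of order $\ln^5(2/\alpha)$. The privacy term has three regimes.

| Budget of a node | Privacy term $\psi$, up to constants |
|---|---|
| $n\varepsilon\le1$ | $\sqrt d/(n\varepsilon\sqrt P)$ |
| $1\le n\varepsilon\le d$ | $\sqrt{d/(n\varepsilon P)}$ |
| $n\varepsilon\ge d$ | $d/(n\varepsilon\sqrt P)$ |

The hard instances have linear losses. In every regime, then, a nonsmooth saddle point costs only a polylogarithmic factor more than finding the direction of a mean.

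## VI. Conclusion

A primal–dual protocol, with perturbations and penalties matched on all dyadic time scales, attains the optimal duality gap up to logarithms under pure privacy of the whole transcript. The $\tilde O(1/\alpha)$ rounds of interaction cause no polynomial loss.

The analysis assumes exact proximal steps and real arithmetic. The constants and logarithms are not optimized, and no experiments were run. The privacy lower bound uses different distributions at different nodes, so it does not determine the rate for identically distributed nodes.

## Appendix A: Proof of Theorem 1

Monotonicity gives $\langle y_t-a,u_t-w\rangle\ge0$. Put $c_t=\|y_t-a\|^2\in[0,4L^2]$. By (2),
$$\langle y_t-a,x_t-w\rangle\ge\gamma_t\sum_{s\in\mathcal N_t}\langle y_t-a,y_t-y_s\rangle=\frac{\gamma_t}2\sum_{s\in\mathcal N_t}(c_t-c_s)+\frac{\gamma_tv_t}2.$$

Consider one of the $H$ paths, $0=t_0<\dots<t_N=T$. The penalties are nondecreasing, so
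$$\sum_{i=1}^N\gamma_{t_i}(c_{t_i}-c_{t_{i-1}})=\gamma_Tc_T-\gamma_{t_1}c_0-\sum_{i=1}^{N-1}(\gamma_{t_{i+1}}-\gamma_{t_i})c_{t_i}\ge-4L^2\gamma_{T+1}.$$

Next, $v_t\le4L^2H$, and $e^x-1\le2x$ on $[0,1/4]$. Hence (3) gives $\gamma_tv_t\ge8L^2H(\gamma_{t+1}-\gamma_t)$. Summing over $t$,
$$\sum_t\langle y_t-a,x_t-w\rangle\ge-2L^2H\gamma_{T+1}+4L^2H(\gamma_{T+1}-\gamma_1)=2L^2H(\gamma_{T+1}-2\gamma_1).\tag{9}$$
Since $\gamma_{T+1}\ge\gamma_1=D/L$, this proves (4).

The left side of (9) is at most $2LRT$. Using $D\ge R/T$, we get
$$\gamma_{T+1}/\gamma_1\le2+\frac{RT}{HD}\le2+T^2\le4^H.$$
By (3), $\sum_tv_t=16L^2H\ln(\gamma_{T+1}/\gamma_1)\le16\ln(4)L^2H^2$. This proves (5). ∎

## Appendix B: Proof of Theorem 2

The proof uses Lemmas 6 and 7, which follow it.

Fix a transcript. It determines every $x_t$, and these points lie in $Z$. Given them, the sequence $(\Delta_t)$ of a record depends on that record alone. Replacing one record therefore changes one sequence, from $(\Delta_t)$ to $(\Delta'_t)$.

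The likelihood ratio of the transcript is the product of the conditional density ratios of its messages. Only the messages of the affected node contribute, whatever rules the other nodes follow. At most $T/\ell$ rounds have $\ell(t)=\ell$. By Lemma 7, the Cauchy–Schwarz inequality and Lemma 6, a stage that uses the record contributes at most
$$\sum_t\frac{\|\Delta_t\|+\|\Delta'_t\|}{n_0s_t}\le\sum_{\ell\in\{1,2,4,\dots,T\}}\frac{2\cdot45LH\sqrt{T/\ell}}{90LH^2\sqrt{T/\ell}}\,\varepsilon_0=\varepsilon_0$$
to the absolute log ratio. A record is used in at most $\varepsilon/\varepsilon_0$ stages. ∎

**Lemma 6.** *Put $h_t=y_t-m_t$. For every record, every sequence of models in $Z$ and every $\ell$,*
$$\sum_{t=1}^T\|h_t\|^2\le(20LH)^2,\qquad\sum_{t:\,\ell(t)=\ell}\|\Delta_t\|^2\le(45LH)^2.$$

*Proof.* Let $V_j$ be the part of the sum (5) on edges of length $2^j$, and let $V=\sum_jV_j$. For $t$ a positive multiple of $2^j$, put
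$$h_{j,t}=y_t-2^{-j}\sum_{t-2^j\le s<t}y_s,\qquad Q_j^2=\sum_t\|h_{j,t}\|^2.$$
Then $Q_0=\sqrt{V_0}$. For $j\ge1$ and $t'=t-2^{j-1}$,
$$h_{j,t}=\tfrac12(h_{j-1,t}+h_{j-1,t'})+\tfrac12(y_t-y_{t'}),$$
so $Q_j\le Q_{j-1}/\sqrt2+\sqrt{V_{j-1}}/2$. The vector $Q=(Q_j)_j$ thus satisfies $\|Q\|\le\|Q\|/\sqrt2+\sqrt{5V/4}$. This gives $\|Q\|\le4\sqrt V\le20LH$. The first claim follows because $h_t=h_{j,t}$ for $2^j=\ell(t)$.

For the second claim, write $\Delta_t=(y_t-y_{t^-})-h_t+h_{t^-}$, with $h_0=0$. The map $t\mapsto t^-$ is injective on the rounds with $\ell(t)=\ell$. Minkowski's inequality gives the bound $(5+20+20)LH$. ∎

**Lemma 7.** *On inputs of norm at most $2L$, $\mathcal M_s$ is unbiased for their mean, with mean squared error at most $7d\min\{d,B\}s^2$. Replacing one input $\Delta$ by $\Delta'$ changes its log density by at most $(\|\Delta\|+\|\Delta'\|)/(n_0s)$.*

*Proof.* If $B\ge d$, the noise is symmetric. Its norm has a Gamma law with shape $d$ and scale $s$, whose second moment is $d(d+1)s^2$. The density bound is the triangle inequality.

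Let $B<d$. Since $M\ge4L$, the bracket in (6) lies in $[1/2,3/2]$. Its nonconstant part is odd in $g$, so (6) is a density with second moment $d$. We have
$$\int g\,\|\Delta\|\operatorname{sign}\langle\Delta,g\rangle\,\varphi(g)\,dg=\sqrt{2/\pi}\,\Delta.$$
The output is therefore unbiased, with variance at most $\pi M^2d/(2B)=2\pi dBs^2$.

A replacement changes the logarithm of the bracket by at most $2(\|\Delta\|+\|\Delta'\|)/(n_0M)$. Multiplying by $B$ gives the stated bound for the joint law of the draws. Averaging the draws preserves it. ∎

## Appendix C: Proof of Theorem 3

*Step 1: the primal updates.* Optimality of $x_t$ gives
$$\langle\mu_t-\mu_{t-1}+\nabla\Psi(x_t),x_t-w\rangle\le\frac\eta2\sum_{s\in\mathcal N_t}\big(\|x_s-w\|^2-\|x_t-w\|^2-\|x_t-x_s\|^2\big).$$
Put $X=\|x_T-w\|^2+\sum_{(s,t)\in\mathcal E}\|x_t-x_s\|^2$. Telescoping along the $H$ paths yields
$$\sum_t\langle\mu_t-\mu_{t-1}+\nabla\Psi(x_t),x_t-w\rangle\le\frac{\eta H}2\|x_0-w\|^2-\frac\eta2X.\tag{10}$$

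*Step 2: the perturbations.* Let $e_t=\mu_t-\lambda_t$, so $e_0=0$. By (7),
$$e_t=\omega_t+\sum_{r\in\mathcal C(t)}b_r,\qquad \omega_t=\hat m_t-\bar y_t,\qquad b_r=\ell(r)(\hat m_r-\bar m_r).$$
The term $b_r$ is present exactly for $r\le t<r+\ell(r)$. Summation by parts gives
$$\sum_t\langle e_t-e_{t-1},x_t-w\rangle=\sum_{r=1}^{T-1}\langle b_r,x_r-x_{r+\ell(r)}\rangle+\sum_{t=1}^{T-1}\langle\omega_t,x_t-x_{t+1}\rangle+\langle b_T+\omega_T,x_T-w\rangle.$$
Each of the first two sums runs over distinct edges of $\mathcal E$. Apply $|\langle b,x\rangle|\le\|b\|^2/\eta+\eta\|x\|^2/4$ to every term, treating $b_T$ and $\omega_T$ separately. The total has absolute value at most $S/\eta+\eta X/2$, where
$$S=\sum_{t=1}^T\big(\|b_t\|^2+\|\omega_t\|^2\big).$$
Since $\lambda_t-\lambda_{t-1}=\bar y_t$, inequality (10) becomes
$$\sum_t\langle\bar y_t+\nabla\Psi(x_t),x_t-w\rangle\le\frac{\eta H}2\|x_0-w\|^2+\frac S\eta.\tag{11}$$

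*Step 3: the size of $S$.* Let $\zeta_t=\hat\Delta_t-\bar\Delta_t$. Given the data and the earlier messages, the errors of the $P$ nodes are independent and centered. We have $\lceil2L/s_t\rceil\le\lceil n\varepsilon\rceil$ and $n_0\varepsilon_0\ge n\varepsilon/(2H)$. Lemma 7 therefore gives
$$\mathbb E\|\zeta_t\|^2\le\tau^2T/\ell(t),\qquad\tau^2=226800\,L^2H^6\psi^2.$$
Now $\hat m_t-\bar m_t=\sum_{r\in\mathcal C(t)}\zeta_r$. The summands are martingale differences, and the numbers $\ell(r)$ are distinct powers of two, each at least $\ell(t)$. Hence
$$\mathbb E\|\hat m_t-\bar m_t\|^2\le2\tau^2T/\ell(t).$$
Also $\omega_t=(\hat m_t-\bar m_t)-\bar h_t$, $\sum_t\ell(t)\le HT$ and $T\psi\le2$. With Lemma 6 and convexity of the squared norm,
$$\mathbb ES\le2H\tau^2T^2+4\tau^2T^2+800L^2H^2\le2400^2L^2H^7.\tag{12}$$

*Step 4: distance to $w$.* Take $a$ from (8) and its selection $a(\xi)$ from (F2). Let $\bar a$ be the average of $a(\xi)$ over the records of the stage. The selection does not depend on these records, and every node contributes $n_0$ of them. So $\mathbb E\bar a=a$ and
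$$\mathbb E\|\bar a-a\|^2\le L^2/(Pn_0)\le2HL^2\alpha^2.$$
In the empirical version, $\bar a=a$. By (8) and Young's inequality,
$$\langle\bar a+\nabla\Psi(x_t),x_t-w\rangle\ge\Lambda\|x_t-w\|^2+\langle\bar a-a,x_t-w\rangle\ge\frac\Lambda2\|x_t-w\|^2-\frac{\|\bar a-a\|^2}{2\Lambda}.$$
Averaging (4) over the records gives $\sum_t\langle\bar y_t-\bar a,x_t-w\rangle\ge-2LHD$. Combining these inequalities with (11), (12) and Jensen's inequality,
$$\mathbb E\|z-w\|^2\le\frac{2LH^4}{\Lambda T}\Big(\frac{1200\|x_0-w\|^2}{D}+2402D\Big)+\frac{2HL^2\alpha^2}{\Lambda^2}.$$
Substitute $1/T\le\alpha$ and $\Lambda\ge30000LH^4\alpha/D$. The right side is at most $0.08\|x_0-w\|^2+0.161D^2$. ∎

## Appendix D: Proof of Theorem 4

*The case $n\ge H$.* Let $w_k$ be the regularized solution for $\Psi_k$. Test (8) for $w_k$ at $w_{k+1}$, and (8) for $w_{k+1}$ at $w_k$. Add the two inequalities and use monotonicity of $A_F+\nabla\Psi_k$. This gives $\langle w_{k+1}-z_k,w_k-w_{k+1}\rangle\ge0$, and hence
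$$\|w_{k+1}-z_k\|^2+\|w_{k+1}-w_k\|^2\le\|w_k-z_k\|^2.\tag{13}$$

We claim that
$$\mathbb E\|z_{k-1}-w_k\|^2\le D_k^2,\qquad\mathbb E\|z_k-w_k\|^2\le D_k^2/4.$$
The first bound holds for $k=1$ because $D_1=R$. Each stage has fresh records, so Theorem 3, applied conditionally on the earlier stages, turns the first bound into the second. Then (13) gives the first bound for $k+1$.

By (13) again, $\mathbb E\|w_{k+1}-w_k\|\le D_k/2$. It follows that
$$\mathbb E\|w_H-z_{j-1}\|\le D_j+\sum_{k=j}^{H-1}D_k/2\le2D_j.$$
Since $\nabla\Psi_H(w_H)=\sum_j(\rho/D_j)(w_H-z_{j-1})$, we get $\mathbb E\|\nabla\Psi_H(w_H)\|\le2H\rho$.

By (1) and (8), $\operatorname{Gap}(w_H)\le R\|\nabla\Psi_H(w_H)\|$. The gap is $2L$-Lipschitz and $D_H=R/T$, so
$$\mathbb E\operatorname{Gap}(z_H)\le2H\rho R+LR/T\le60001\,LRH^5\alpha.$$

*The case $n<H$.* Condition on the data and use the empirical version of Theorem 3. The same argument bounds the gap of the empirical loss $\hat F$.

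Let $G=F-\hat F$. The two gaps differ by at most $\sup_{u,v\in Z}|G(u)-G(v)|$. By Hoeffding's lemma, $G(u)-G(v)$ is centered and sub-Gaussian with parameter $O(L\|u-v\|/\sqrt{Pn})$. For $r\le R$, the set $Z$ has an $r$-net of size at most $(3R/r)^d$. Dudley's entropy integral [25] therefore bounds the expected supremum by $O(LR\sqrt{d/(Pn)})$. Since $\varepsilon\le1$, we have $\sqrt{d/(Pn)}\le\sqrt n\,\psi\le\sqrt H\,\alpha$.

In both cases $H\le\log_2(4/\alpha)$, and the number of rounds is $HT\le2H/\alpha$. ∎

## Appendix E: Proof of Theorem 5

Take $d_2=0$, let $Z$ be the ball of radius $R/2$ about the origin, and let $f(z;\xi)=-L\langle\xi,z\rangle$ for $\|\xi\|\le1$. For a prescribed split $(d_1,d_2)$, placing this instance in the larger block changes only constants.

The term $1/\sqrt{Pn}$ is the usual two-point bound and needs no privacy. Let the records be $\pm e_1$ with mean $\pm e_1/(4\sqrt{Pn})$. By Pinsker's inequality, the two joint laws have total variation distance at most $1/2$. An output whose first coordinate does not have the sign of the mean has gap at least $LR/(8\sqrt{Pn})$.

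It remains to prove the bound with $\min\{1,\psi\}$. Put
$$q=\frac{\min\{1,d/(n\varepsilon)\}}{256},\qquad I=\frac{\min\{d,n\varepsilon,(n\varepsilon)^2\}}{128},\qquad\kappa=\sqrt{\frac{2PI}d},\qquad\theta=\min\Big\{1,\frac1{2\kappa}\Big\}.$$
Draw $\nu$ uniformly from $[-\theta,\theta]^d$. Given $\nu$, draw independent $\sigma_1,\dots,\sigma_P\in\{\pm1\}^d$, each with independent coordinates and mean $\nu$. Under $\mathcal D_p$, a record equals $\sigma_p/\sqrt d$ with probability $q$ and $0$ otherwise.

Write the output as $Ru/2$ with $\|u\|\le1$, and let $\bar\sigma=\frac1P\sum_p\sigma_p$. Then
$$\operatorname{Gap}=\frac{LRq}{2\sqrt d}\big(\|\bar\sigma\|-\langle\bar\sigma,u\rangle\big).\tag{14}$$

*Step 1: information about one node.* Condition on $\nu$ and $\sigma_p$. Compare the law of $\Pi$ with its law when all records of node $p$ are replaced by $0$. The latter law does not depend on $\sigma_p$.

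Let $N\sim\operatorname{Bin}(n,q)$ count the nonzero records of node $p$. By group privacy, the likelihood ratio lies between $\mathbb Ee^{-\varepsilon N}$ and $\mathbb Ee^{\varepsilon N}$. Since $e^\varepsilon-1\le2\varepsilon$, its logarithm $Y$ satisfies
$$|Y|\le\iota:=2qn\varepsilon=\min\{n\varepsilon,d\}/128.$$
Under the first law $\mathbb Ee^{-Y}=1$, so Hoeffding's lemma gives $\mathbb EY\le\iota^2/2$. The Kullback–Leibler divergence is thus at most $\min\{\iota,\iota^2/2\}\le I$. Consequently, given $\nu$, the mutual information between $\sigma_p$ and $\Pi$ is at most $I$.

Let $U_p=\mathbb E[\sigma_p-\nu\mid\Pi,\nu]$. We have $\mathbb E[e^{\langle v,\sigma_p-\nu\rangle}\mid\nu]\le e^{\|v\|^2/2}$ for all $v$. The Donsker–Varadhan inequality with $v=U_p$ then bounds $\|U_p\|^2/2$ by the divergence of the posterior of $\sigma_p$ from its prior. Hence $\mathbb E\|U_p\|^2\le2I$.

*Step 2: adding the nodes.* Given $\nu$, the triples formed by $\sigma_p$, the records of node $p$ and its coins are independent across $p$. Given the past, each message is a function of one triple. By induction over the messages, the triples remain independent given $(\Pi,\nu)$. For $p\ne p'$, it follows that
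$$\mathbb E\langle U_p,U_{p'}\rangle=\mathbb E\langle\sigma_p-\nu,\sigma_{p'}-\nu\rangle=0.$$
So $U=\sum_pU_p$ satisfies $\mathbb E\|U\|\le\sqrt{2PI}=\kappa\sqrt d$.

*Step 3: correlation with the output.* Index coordinates by $j$. The function $g_j(\nu)=\mathbb E[u_j\mid\nu]$ is a polynomial. Differentiating the law of the signs gives
$$(1-\nu_j^2)\,\partial_jg_j(\nu)=\mathbb E\Big[u_j\sum_p(\sigma_{pj}-\nu_j)\,\Big|\,\nu\Big]=\mathbb E[u_j(U)_j\mid\nu].$$
Integration by parts gives $\mathbb E[\nu_jg_j]=\frac12\mathbb E[(\theta^2-\nu_j^2)\partial_jg_j]$. Since $0\le(\theta^2-\nu_j^2)/(1-\nu_j^2)\le\theta^2$,
$$\mathbb E\langle\nu,u\rangle\le\tfrac12\theta^2\,\mathbb E\|U\|.$$
We also have $\mathbb E\langle\bar\sigma-\nu,u\rangle\le\mathbb E\|U\|/P$ and $\mathbb E\|\bar\sigma\|\ge\mathbb E\|\nu\|\ge\theta\sqrt d/2$. Therefore
$$\frac{\mathbb E[\|\bar\sigma\|-\langle\bar\sigma,u\rangle]}{\sqrt d}\ge\frac\theta2-\frac{\theta^2\kappa}2-\frac\kappa P\ge\frac\theta8.$$
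The last step uses $\theta\kappa\le1/2$ and $\kappa^2\le P/64$, the second of which gives $\kappa/P\le\min\{1/8,1/(64\kappa)\}\le\theta/8$. By (14), some realization of the distributions has expected gap at least $LRq\theta/16$.

*Step 4: the regimes.* If $n\varepsilon\ge d$, then $\kappa=\sqrt P/8$ and $\theta\ge1/\sqrt P$, so $q\theta\ge\psi/256$. If $n\varepsilon<d$, then $q=1/256$ and
$$\frac1{4\kappa^2}=\frac{16d}{P\min\{n\varepsilon,(n\varepsilon)^2\}}\ge\psi^2,$$
so $q\theta\ge\min\{1,\psi\}/256$. ∎
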